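# Activation Functions That Reproduce Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with reproducing activation functions (RAFs) build classical approximants by multiplying neurons, and each round of multiplication costs a layer. We determine when this layer can be traded for a longer list of basic activation functions. For piecewise analytic activations and one input variable, all products of up to three neurons are one-hidden-layer networks over some countable list if and only if the activations lie in one of eight explicit classes. The sine-ReLU, floor-exponential-sign and rational families each fall into one of these classes, while tanh, GELU and softplus fall into none. With complex parameters and entire activations only two classes remain, and one of them is exactly the algebra generated by poly-sine-Gaussian neurons. We also prove that a longer list can replace an arbitrary second hidden layer only for splines and rational functions.

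## 1 Introduction

The choice of activation function decides which classical approximation tools a neural network contains exactly. Liang et al. (2021) let every neuron learn a combination of basic functions taken from a fixed dictionary. They consider three dictionaries: sine-ReLU, floor-exponential-sign, and their own poly-sine-Gaussian dictionary $\{x,x^2,\sin x,e^{-x^2}\}$. The last one reproduces polynomials, windowed cosines and Gabor wavelets by multiplying neurons in further layers of $x^2$ units. They leave open how the basic functions should be selected.

In this framework a network can grow by acquiring more layers or more basic functions. This suggests a question:

> For which dictionaries can the multiplication layers be replaced by additional basic functions?

The answer turns out to be a parameter count. A neuron $g(px+q)$ has two inner parameters. Placing a knot, a real pole or a frequency uses one of them. Placing a non-real pole or a Gaussian uses both. A dictionary qualifies precisely when it is built from such features, uses at most two parameters in total, and does not mix real with imaginary exponents. The main difficulty is to exclude every other analytic function, because the representing network has unknown width, unknown weights and unknown activations.

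**Contribution.**

1. We classify all piecewise analytic dictionaries whose products can be reproduced in one hidden layer (Theorem 1).
2. We classify those for which a whole second hidden layer can be removed (Theorem 2).
3. For complex parameters, we show that the algebra generated by poly-sine-Gaussian neurons is the unique maximal solution containing the Gaussian (Theorem 3).

## 2 Related Works

**Product rules.** Closure under multiplication underlies the Stone–Weierstrass proofs of universal approximation for cosines, exponentials and Gaussians (Hornik et al., 1989; Hartman et al., 1990; Cotter, 1990). It also underlies Gaussian bases in quantum chemistry (Boys, 1950). These works use particular product rules. We know of no earlier converse.

**Exact representation.** It is classical that splines and rational functions are closed under composition, and rational networks exploit this (Boullé et al., 2020). Every ReLU network equals one with two hidden layers (Brunck et al., 2026; Zimmermann, 2026). Identities between networks with a given activation have been studied through complex singularities (Fefferman, 1994; Vlačić & Bölcskei, 2021). In our problem the activations on both sides are unknown.

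**Functional equations.** The closest classification results concern Levi-Civita-type equations $\sum f_i(b_ix+c_iy)=\sum u_k(y)v_k(x)$, whose solutions are typically exponential polynomials (Almira & Shulman, 2017). There the slopes are constant. Ours vary with the parameters in an unknown way, which admits Gaussians, poles and knots.

**Differential algebra.** We borrow the standard descent to constants (Kolchin, 1973) and the lattice criterion for regular singularities (Gérard & Levelt, 1973). The idea that translation and dilation symmetries make a differential system trivial appears in Schäfke & Singer (2019).

## 3 Multiplicative Dictionaries

### 3.1 Abstract Framework

An *activation* is a locally bounded function $\gamma:\mathbb R\to\mathbb R$ that is real analytic outside a closed discrete set. Functions that agree almost everywhere are identified. The non-removable singular points are the *knots* of $\gamma$, and its restrictions to the intervals between knots are its *pieces*. A *dictionary* is a set of activations.

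The RAF networks on $I=(-1,1)$ with one hidden layer and basic functions in $\mathcal B$ form the space
$$
\mathcal N(\mathcal B)=\Big\{c_0+\sum_{i=1}^n c_i\,g_i(p_ix+q_i):\ n\in\mathbb N,\ g_i\in\mathcal B,\ c_i,p_i,q_i\in\mathbb R\Big\}.
$$

**Definition 1.** A dictionary $\mathcal A$ is *multiplicative* if there is a countable dictionary $\mathcal B$ such that
$$
\gamma_1(a_1x+b_1)\,\gamma_2(a_2x+b_2)\,\gamma_3(a_3x+b_3)\in\mathcal N(\mathcal B)
$$
for all $\gamma_j\in\mathcal A\cup\{1\}$ and $a_j,b_j\in\mathbb R$. It is *collapsible* if there is a countable dictionary $\mathcal B$ such that $\gamma\circ\phi\in\mathcal N(\mathcal B)$ for all $\gamma\in\mathcal A$ and $\phi\in\mathcal N(\mathcal A)$.

Countability prevents us from simply adding every product to $\mathcal B$. We do not bound the width or require the weights to depend continuously on the parameters.

Our classes consist of functions whose pieces are finite sums
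$$
\sum_Q r_Q(x)e^{Q(x)},\qquad Q\in x\,\mathbb C[x],\quad r_Q\in\mathbb C(x)\setminus\{0\}.\tag{1}
$$
Such an expression is unique. We call the $Q$ its *exponents* and the poles of the $r_Q$ its *poles*, even when they cancel in the sum, as in $\sin x/x$. In the table, $\alpha$ and $\beta$ range over $\mathbb R$.

| Class | Exponents | Poles | Knots | Typical members |
|---|---|---|---|---|
| $\mathsf G_1$ | $\alpha x^2+\beta x$ | none | none | Gaussian, Mexican hat |
| $\mathsf G_{\mathrm i}$ | $\mathrm i(\alpha x^2+\beta x)$ | none | none | $\sin x$, $\cos x^2$ |
| $\mathsf S_1$ | $\beta x$ | none | allowed | $\lfloor x\rfloor$, $2^x$, ELU |
| $\mathsf S_{\mathrm i}$ | $\mathrm i\beta x$ | none | allowed | $\sin x$, ReLU |
| $\mathsf C_1$ | $\beta x$ | real | none | $(e^x-1)/x$ |
| $\mathsf C_{\mathrm i}$ | $\mathrm i\beta x$ | real | none | $\sin x/x$ |
| $\mathsf R$ | $0$ | allowed | none | $1/(1+x^2)$ |
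| $\mathsf R'$ | $0$ | real | allowed | softsign |

**Theorem 1 (Reproducing Products).** *For a dictionary $\mathcal A$, the following are equivalent.*

1. *$\mathcal A$ is multiplicative.*
2. *There is a countable dictionary $\mathcal B$ such that $\mathcal N(\mathcal B)$ is an algebra containing $\mathcal N(\mathcal A)$.*
3. *$\mathcal A$ is contained in one of the eight classes.*

Thus three factors already control any number of factors. Two factors do not. The function $\sqrt{|x|}$ lies in none of the classes, yet a product of two of its neurons is a multiple of $\sqrt{|w(1-w)|}$, $|w|$, $\sqrt{|w|}$ or $1$, with $w$ affine.

The next statement is a converse to the product rules for sines and Gaussians.

**Corollary 1.** *Let $\mathcal A$ be a finite dictionary of analytic functions such that $\mathcal N(\mathcal A)$ is an algebra. Then there is $\zeta\in\{1,\mathrm i\}$ such that every member of $\mathcal A$ is a linear combination, with constant coefficients, of functions $e^{\zeta(\alpha x^2+\beta x)}$ with $\alpha,\beta\in\mathbb R$.*

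Removing an arbitrary layer is more restrictive.

**Theorem 2 (Reproducing Depth).** *A dictionary is collapsible if and only if all its members are piecewise polynomial or all its members are rational. In that case its networks of every depth lie in $\mathcal N(\mathcal B)$ for one countable $\mathcal B$.*

### 3.2 Examples and Reproducing Properties

#### 3.2.1 Example 1: Sine-ReLU

The dictionary $\{\sin x,x_+\}$ of Yarotsky & Zhevnerchuk (2020) lies in $\mathsf S_{\mathrm i}$. For instance, $(x-t)_+\sin(\omega x+\varphi)$ with $\omega>0$ is a combination of $w_+\sin w$ and $w_+\cos w$, where $w=\omega(x-t)$. The knot and the frequency use up both inner parameters. Adding a Gaussian or a sinc destroys multiplicativity.

#### 3.2.2 Example 2: Floor-Exponential-Sign

The dictionary of Shen et al. (2021) consists of $2^x$ and two step functions, so it lies in $\mathsf S_1$. The first two examples therefore belong to the imaginary and real forms of the same solution.

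Many common activations lie in no multiplicative dictionary. A function of the form (1) is elementary and meromorphic, with finitely many poles. This excludes tanh, the logistic sigmoid, SiLU, softplus, arctan and GELU.

#### 3.2.3 Example 3: Poly-Sine-Gaussian

The dictionaries $\{x,x^2,\sin x\}$ and $\{x,x^2,e^{-x^2}\}$ are multiplicative. Their union is not, and neither is $\{e^{-x^2}\cos x\}$.

The situation changes with complex parameters, which Liang et al. (2021, Lemma 1) use for Gabor wavelets. Call a set $\mathcal A$ of entire functions *complex multiplicative* if the product condition of Definition 1 holds with all parameters complex and $\mathcal B$ a countable set of entire functions. The complex poly-sine-Gaussian neurons generate the algebra
$$
\mathsf{PSG}=\operatorname{span}\{z^me^{\alpha z^2+\beta z}:\ m\ge0,\ \alpha,\beta\in\mathbb C\}.
$$

**Theorem 3 (Maximality of Poly-Sine-Gaussian).** *A set of entire functions is complex multiplicative if and only if it is contained in $\mathsf{PSG}$ or in the algebra of entire functions $\sum_\beta r_\beta(z)e^{\beta z}$ with rational $r_\beta$. In particular, a set containing $e^{-z^2}$ is complex multiplicative if and only if it is contained in $\mathsf{PSG}$.*

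For completeness we record the multivariate case. It follows from the classical treatment of ridge sums (Diaconis & Shahshahani, 1984).

**Proposition 1.** *Let $d\ge2$. All products of two $\mathcal A$-neurons on $I^d$ are one-hidden-layer networks over some countable dictionary if and only if $\mathcal A$ consists of polynomials, or consists of constant-coefficient combinations of $e^{\zeta\beta x}$, $\beta\in\mathbb R$, for one $\zeta\in\{1,\mathrm i\}$.*

All proofs are in the appendix.

## 4 Conclusion

Additional basic functions can replace multiplication layers in exactly eight cases, and arbitrary layers in exactly two. The three dictionaries considered by Liang et al. all solve the same functional equation, the third over the complex numbers, and so does their rational baseline. These results concern exact representation and do not address approximation rates or training. The classification for activations that are only smooth remains open.

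## References

- Almira, J. M., Shulman, E. V. On certain generalizations of the Levi-Civita and Wilson functional equations. *Aequationes Math.*, 2017. arXiv:1612.03756.
- Bochner, S., Martin, W. T. *Several Complex Variables*. Princeton, 1948.
- Boullé, N., Nakatsukasa, Y., Townsend, A. Rational neural networks. *NeurIPS*, 2020.
- Boys, S. F. Electronic wave functions I. *Proc. R. Soc. A* 200, 1950.
- Brunck, F., Hertrich, C., Ruess, K., Stade, J., Yehudayoff, A. Two ReLU layers is all you need. arXiv:2610.28587, 2026.
- Cotter, N. E. The Stone–Weierstrass theorem and its application to neural networks. *IEEE Trans. Neural Netw.* 1, 1990.
- Diaconis, P., Shahshahani, M. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.* 5, 1984.
- Fefferman, C. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10, 1994.
- Frisch, J. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4, 1967.
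- Gérard, R., Levelt, A. H. M. Invariants mesurant l'irrégularité en un point singulier des systèmes d'équations différentielles linéaires. *Ann. Inst. Fourier* 23, 1973.
- Hartman, E., Keeler, J., Kowalski, J. Layered neural networks with Gaussian hidden units as universal approximations. *Neural Comput.* 2, 1990.
- Hornik, K., Stinchcombe, M., White, H. Multilayer feedforward networks are universal approximators. *Neural Netw.* 2, 1989.
- Kolchin, E. R. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.
- Liang, S., Lyu, L., Wang, C., Yang, H. Reproducing activation function for deep learning. arXiv:2101.04844, 2021.
- Schäfke, R., Singer, M. F. Consistent systems of linear differential and difference equations. *J. Eur. Math. Soc.* 21, 2019.
- Shen, Z., Yang, H., Zhang, S. Neural network approximation: three hidden layers are enough. *Neural Netw.* 141, 2021.
- van der Put, M., Singer, M. F. *Galois Theory of Linear Differential Equations*. Springer, 2003.
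- Vlačić, V., Bölcskei, H. Affine symmetries and neural network identifiability. *Adv. Math.* 376, 2021.
- Yarotsky, D., Zhevnerchuk, A. The phase diagram of approximation rates for deep neural networks. *NeurIPS*, 2020.
- Zimmermann, J. P. Two hidden layer suffice: the caterpillar net. arXiv:2610.26795, 2026.

## A Preliminaries

### A.1 Differential Modules

Let $\mathcal D=\mathbb C(z)[\partial]$. We use the following standard facts (van der Put & Singer, 2003).

- A cyclic $\mathcal D$-module is either isomorphic to $\mathcal D$ or finite-dimensional over $\mathbb C(z)$. An analytic function $f$ is *holonomic* if $\mathcal Df$ is finite-dimensional.
- A simple module is finite-dimensional, and its endomorphism ring is $\mathbb C$.
- A finite-dimensional module with basis $e$ and $\partial e=Ae$ has an associated system $Y'=AY$. A change of basis multiplies $Y$ by a rational matrix. Monodromy is compatible with subquotients, direct sums and tensor products.

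For a polynomial $Q$, put $[Q]=\mathbb C(z)e^Q$. Then $[Q_1]\cong[Q_2]$ if and only if $Q_1-Q_2$ is constant, which we write $Q_1\equiv Q_2$. A *lasso* about $\xi$ is a loop that approaches $\xi$, circles it once and returns by the same path. Lassos generate the fundamental group of a finitely punctured plane.

Next we add a parameter $\theta$ in an open box $\Theta\subset\mathbb R^m$. Let $k$ be the field of complex meromorphic germs at a point $\theta_0\in\Theta$, and set
$$
K=k(x),\qquad \mathcal D_K=K[\partial_x,\partial_{\theta_1},\dots,\partial_{\theta_m}].
$$
Functions of $(x,\theta)$ are treated as germs at a point $(x_0,\theta_0)$. *Generic* $\theta$ means almost every $\theta$ near $\theta_0$.

Let $w=px+q$ with $p,q\in k$ and $p\ne0$. The *pullback along $w$* of a $\mathcal D$-module $M$ is $w^*M=K\otimes_{\mathbb C(z)}M$, where $z\mapsto w$ and $\mathcal D_K$ acts by the chain rule. We keep this notation when $\theta$ is fixed and $K$ is replaced by $\mathbb C(x)$.

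When $a_j,b_j$ are among the coordinates of $\theta$, we write
$$
u_j=a_jx+b_j,\qquad M^{[3]}=u_1^*M\otimes_K u_2^*M\otimes_K u_3^*M,
$$
and we always take boxes on which $a_j\ne0$.

**Lemma 1.**

*(a) Subquotients of pullbacks along $w$ are pullbacks along $w$. For analytic $g$, we have $\mathcal D_K\,g(w)\cong w^*(\mathcal Dg)$.*

*(b) If functions $f_\alpha$ are linearly independent over $\mathbb C(z)$, then the products $f_{\alpha_1}(u_1)f_{\alpha_2}(u_2)f_{\alpha_3}(u_3)$ are linearly independent over $K$. Any finitely many of them are linearly independent over $\mathbb C(x)$ for generic fixed $\theta$.*

*(c) If $S$ is simple, then $S^{[3]}$ is a simple $\mathcal D_K$-module.*

*Proof.* Let $\Delta$ be a set of vector fields with coefficients in $K$. Call an element *flat* if $\Delta$ kills it, and let $K^\Delta$ be the field of flat elements of $K$.

In a space with a flat basis, every $\Delta$-stable subspace is spanned by flat vectors. Indeed, it is spanned by its nonzero vectors of minimal support, each normalized to have a coordinate $1$. Differentiating such a vector shrinks its support and therefore gives zero. Applying this to spaces of linear relations, we see that flat vectors independent over $K^\Delta$ are independent over $K$.

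(a) Let $\Delta$ consist of the fields
$$
\delta_\nu=\partial_{\theta_\nu}-p^{-1}(\partial_{\theta_\nu}w)\,\partial_x .
$$
These are the $\theta$-derivatives in the coordinates $(w,\theta)$. They commute with $p^{-1}\partial_x$, and $K^\Delta=\mathbb C(w)$. So the flat vectors of a module form a $\mathcal D$-module, and if they span, the module is its pullback. Being spanned by flat vectors passes to submodules and quotients. Both claims follow.

(b) Use the $u_j$ as coordinates in place of the $b_j$, and let $\Delta$ consist of the derivatives in all the other coordinates. An element $R\in K^\Delta$ is locally a holomorphic function $\rho(u)$ of $u=(u_1,u_2,u_3)$. For all $a$ in an open set,
$$
t\mapsto\rho(u+ta)=R(x_1+t;\,a,\,u-x_1a)
$$
is rational, where $x_1$ is a suitable fixed point and any further parameters are fixed. Choose three independent directions $a$. By Hurwitz's theorem, a holomorphic function that is rational in each variable separately is rational (Bochner & Martin, 1948, Ch. IX). Hence $K^\Delta=\mathbb C(u)$.

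The products are flat. They are independent over $\mathbb C[u]$ by separation of variables, and hence over $K$. For a finite set of products, their multiples by $1,x,\dots,x^n$ therefore have a nonzero Wronskian in $x$ for every $n$. This gives the last claim.

(c) With $\Delta$ as in (b), a nonzero submodule contains a nonzero flat vector. After clearing denominators, that vector lies in the image of $S\otimes_{\mathbb C}S\otimes_{\mathbb C}S$. By the Jacobson density theorem, this tensor product is simple over $\mathcal D\otimes_{\mathbb C}\mathcal D\otimes_{\mathbb C}\mathcal D$, which acts through the $u_j$ and $\partial_{b_j}$. So the submodule contains the whole image, which spans $S^{[3]}$. ∎

### A.2 Families of Shallow Networks

Fix a countable dictionary $\mathcal B$. Call $F(x,\theta)$ *admissible* if it is analytic for $0<|x|<\varepsilon$, $\theta\in\Theta$, and each $F(\cdot,\theta)$ agrees there with a member of $\mathcal N(\mathcal B)$.

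**Lemma 2.** *After shrinking $\varepsilon$ and $\Theta$, an admissible family is a finite sum*
$$
F=\sum_iG_i,\qquad G_i=\sum_l c_{il}(\theta)\,g_{il}(w_i),\qquad w_i=p_i(\theta)x+q_i(\theta),\tag{2}
$$
*where $c_{il},p_i,q_i$ are analytic, $p_i$ has no zeros, and the following hold.*

- *No $w_i$ is an affine function, with constant coefficients, of another.*
- *For each $i$, the $c_{il}$ are linearly independent.*
- *For each $i$, either the $g_{il}$ are analytic on the interval $w_i((-\varepsilon,\varepsilon)\times\Theta)$, or $q_i$ is constant and they are analytic on this interval minus $q_i$.*

*Proof.* Add $1$ to $\mathcal B$, so that all slopes may be taken nonzero. There are countably many ways to choose $g_1,\dots,g_n\in\mathcal B$, a smaller rational $\varepsilon$, a set $T$ of indices, and a knot $t_i$ of $g_i$ for each $i\in T$.

For each choice, consider the manifold of all $(\theta,c,p,q)$ such that $p_i\neq0$, $q_i=t_i$ for $i\in T$, and $p_i[-\varepsilon,\varepsilon]+q_i$ contains no knot of $g_i$ except the chosen one, if any. On this manifold the equations
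$$
F(x,\theta)=\sum_i c_ig_i(p_ix+q_i),\qquad 0<|x|<\varepsilon,
$$
are analytic. Locally, finitely many of them suffice, since the ring of analytic functions on a compact cube is Noetherian (Frisch, 1967). Their solution set is thus a countable union of analytic manifolds.

The projections of all these manifolds cover $\Theta$. By Sard's theorem, one projection is a submersion somewhere, so it has a local analytic section.

Finally, group the arguments that are constant affine functions of one another, absorbing these affine maps into the activations. In each group, expand the coefficients in a basis of their span. ∎

From now on we choose $\theta_0$ in the smaller box, and $x_0$ on either side of $0$.

**Lemma 3.**

*(a) Every simple subquotient of $\mathcal D_KF$ is a pullback along some $w_i$.*

*(b) If $\mathcal D_KF$ is finite-dimensional over $K$, then every $g_{il}$ is holonomic on the chosen side.*

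*Proof.* Put $V_i=\sum_l\mathcal D_K\,g_{il}(w_i)$, which is a pullback along $w_i$. We have $\mathcal D_KF\subset\sum V_i$, and a simple subquotient of a finite sum is a subquotient of a summand. Lemma 1(a) now gives (a).

For (b), the fields $\delta_\nu$ attached to $w_1$ differentiate only the coefficients of $G_1$. These coefficients are linearly independent, so the vectors $(\partial_\theta^\kappa c_{1l}(\theta_0))_l$ span the whole coordinate space. Therefore
$$
V_1=\mathcal D_KG_1\subset \mathcal D_KF+\sum_{i\ne1}V_i .
$$

Suppose some $g_{1l}$ is not holonomic. Then $V_1$ contains $w_1^*\mathcal D$, which has the pairwise non-isomorphic simple quotients $w_1^*[\lambda z^2]$, $\lambda\ne0$. Only finitely many of these occur in $\mathcal D_KF$. So one of them is a pullback along some $w_i$ with $i\ne1$. This means that
$$
2\lambda p_1w_1+\partial_xR/R=p_i\,\rho(w_i)
$$
for some $R\in K^\times$ and $\rho\in\mathbb C(z)$.

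Taking polynomial parts in $x$ gives $2\lambda p_1w_1=p_i(\alpha w_i+\beta)$ with constants $\alpha,\beta$. The leading coefficients show that $p_1/p_i$ is constant. Then $w_1$ is a constant affine function of $w_i$, contrary to Lemma 2. The same argument applies to every index. ∎

In case (b), set $M_i=\bigoplus_l\mathcal Dg_{il}$, including both sides when both are in use. Let $\Sigma_i$ be the finite set consisting of $\infty$ and the singular points of the minimal equations of these functions. For fixed $\theta$, the function $F$ and all its partial derivatives in $(x,\theta)$ lie in a space of functions that is a quotient of
$$
W(\theta)=\bigoplus_i w_i^*M_i .
$$

The next lemma is where three factors are needed: one neuron cannot follow three independently moving neurons.

**Lemma 4.** *Suppose $a_j,b_j$ $(j=1,2,3)$ are among the coordinates of $\theta$.*

*(a) For each $w=px+q$ there is an index $j$ with the following property. Some $k$-linear combination $X$ of the $\partial_{\theta_\nu}$ satisfies $Xp=Xq=0$ and takes any prescribed values $Xa_j,Xb_j\in k$. Moreover, $w\big((s-b_j)/a_j\big)$ is non-constant for every $s\in\mathbb C$.*

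*(b) In the case of Lemma 3(b), fix $s_1,s_2,s_3\in\mathbb C$ and put $\xi_j=(s_j-b_j)/a_j$. For $\theta$ in an open set of full measure, and any lassos $\mu_j$ about $\xi_j$, the operator $(\mu_1-1)(\mu_2-1)(\mu_3-1)$ kills the solutions of $W(\theta)$ and of its subquotients.*

*Proof.* (a) The three planes $\operatorname{span}_k(da_j,db_j)$ are independent. So $\operatorname{span}_k(dp,dq)$ meets at least one of them only in $0$, and $X$ exists by duality. Taking $Xa_j=0$ and $Xb_j=1$ gives $X\big(w((s-b_j)/a_j)\big)=-p/a_j\ne0$.

(b) By (a), outside the zero set of a nonzero analytic function of $\theta$, each $i$ has a $j$ with $w_i(\xi_j)\notin\Sigma_i$. Then $\mu_j$ acts trivially on the solutions of $w_i^*M_i$. ∎

A *label* of an expression (1) is a pair $(Q,\xi)$, where $Q$ is an exponent and $\xi$ is either $\infty$ or a pole of $r_Q$. An invertible affine map $w$ acts on labels by $(Q,\xi)\mapsto(Q\circ w,w^{-1}(\xi))$, with exponents taken modulo constants.

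**Lemma 5.** *Let $F$ be admissible, with $\mathcal D_KF$ finite-dimensional on both sides. Suppose that for each $\theta$ the restrictions $F_\pm$ to $\pm x>0$ have the form (1). As $\theta$ ranges over a smaller box, the labels of $F_+$ lie in finitely many orbits of the affine group. The labels of $F_+-F_-$ lie in finitely many orbits of the dilation group $x\mapsto px$.*

*Proof.* Fix $\theta$, and let $H$ be $F_+$ or $F_+-F_-$. In the second case, continue the two one-sided identities (2) into a small upper half-disc at $0$. The summands with non-constant $q_i$ are analytic at $0$, so they cancel. In both cases $H=\sum H_i$, where $H_i$ is a combination of solutions of the minimal equations of the $g_{il}$, evaluated at $w_i$. In the second case only constant $q_i$ remain.

Let $(Q,\xi)$ be a label of $H$. If $w_i(\xi)\notin\Sigma_i$, the derivatives of $H_i$ generate a finitely generated module over the Noetherian ring of rational functions regular at $\xi$. So some monic operator $L$ over this ring kills the sum of all such $H_i$. If $\xi=\infty$, there are no such $i$ and we take $L=1$.

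The coefficient of $e^Q$ in $LH$ is nonzero, because for finite $\xi$ the operator $L$ raises its pole order at $\xi$ by exactly $\operatorname{ord}L$. Hence $[Q]$ is a composition factor of $\mathcal D(LH)$. It is therefore a composition factor of some $w_i^*M_i$ with $w_i(\xi)\in\Sigma_i$.

Thus $(Q,\xi)$ is the image under $w_i$ of a pair $(\Psi,s)$, where $[\Psi]$ is a composition factor of $M_i$ and $s\in\Sigma_i$. There are finitely many such pairs, and they do not depend on $\theta$. ∎

## B Proofs of the Theorems

### B.1 Proof of Theorem 1

We first determine the pieces.

**Lemma 6.** *Every piece $f$ of a member of a multiplicative dictionary has the form (1).*

*Proof.* Assume $f\neq0$, and put $M=\mathcal Df$. With the $b_j$ in the domain of $f$, the family $F=f(u_1)f(u_2)f(u_3)$ is admissible. Differentiating in the $b_j$ and applying Lemma 1(b) gives $\mathcal D_KF\cong M^{[3]}$.

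*Step 1: every simple subquotient $S$ of $M$ is isomorphic to some $[Q]$.*

By Lemmas 1(c) and 3(a), $S^{[3]}\cong w^*S'$ for some $w=w_i$ and some finite-dimensional $S'$. By symmetry, assume Lemma 4(a) gives $j=1$.

Let $Y$ be a fundamental matrix of $S$, and let $s$ be a finite singular point of its system. For generic $\theta$ the isomorphism specializes, and the systems of $w^*S'$, $u_2^*S$ and $u_3^*S$ are nonsingular at $\xi=(s-b_1)/a_1$. Near $\xi$, the matrix $Y(u_1)\otimes Y(u_2)\otimes Y(u_3)$ is then a rational matrix times a holomorphic one. Its last two factors are holomorphic and invertible, so $Y$ is meromorphic at $s$. Consequently $Y$ and $Y^{-1}$ are meromorphic on $\mathbb C$ with finitely many poles.

To treat infinity, put $E=S\otimes S^*$. The module $u_1^*E$ embeds in $\operatorname{End}_K(S^{[3]})\cong w^*(S'\otimes S'^*)$, so it is a pullback along $w$. By Lemma 4(a), choose $X$ with $Xw=0$ and $Xu_1=u_1$. Then $u_1^*E$ has a basis $y_l$ killed by $X$. For $e\in E$, write $1\otimes e=\sum R_ly_l$ with $R_l\in K$. Applying $X^n$ gives
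$$
1\otimes(z\partial)^ne=\sum_l(X^nR_l)\,y_l .
$$
Since $X$ acts only on coefficients in $k$, we have $\deg_x X^nR_l\le\deg_xR_l$, where the degree is that of the numerator minus that of the denominator. So the coordinates of $(z\partial)^ne$ have degrees bounded independently of $n$.

Let $e$ run through a basis of $E$. The vectors $(z\partial)^ne$ then generate a lattice over the ring of rational functions regular at $\infty$, and this lattice is stable under $z\partial$. In a basis of the lattice, the system of $E$ reads $zZ'=B(z)Z$ with $B$ bounded at infinity. By Grönwall's inequality, its solutions grow at most polynomially.

Therefore $Y\otimes Y^{-\mathsf T}$ is rational, and $E$ has a basis killed by $\partial$. This says that $\dim_{\mathbb C}\operatorname{End}_{\mathcal D}S=(\dim S)^2$, which forces $\dim S=1$. Now $Y$ is a meromorphic function with rational logarithmic derivative. Hence $Y=re^Q$ with $r$ rational and $Q$ polynomial, and $S\cong[Q]$.

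*Step 2: $M$ is finite-dimensional.*

Otherwise $M\cong\mathcal D$ has the simple quotient $\mathcal Dz^{1/2}$, contrary to Step 1. Lemma 3(b) now applies. By Lemma 1(b), for generic fixed $\theta$ the module $M^{[3]}$ is a subquotient of $W(\theta)$.

*Step 3: $M$ has trivial monodromy.*

Apply Lemma 4(b) with $s_1=s_2=s_3=s$, a finite singular point of $M$. For generic $\theta$, the lasso $\mu_j$ acts only on the $j$-th factor of $M^{[3]}$. It acts there by a conjugate $T_j$ of the local monodromy at $s$. Thus
$$
(T_1-1)\otimes(T_2-1)\otimes(T_3-1)=0,
$$
so every local monodromy is trivial.

*Step 4: $M$ is semisimple.*

Otherwise $M$, having finite length, has a non-split subquotient
$$
0\to[Q_1]\to N\to[Q_2]\to0 .
$$

Suppose first that $Q_1\equiv Q_2$. Choose a basis with $\partial e_1=Q_1'e_1$ and $\partial e_2=Q_1'e_2+\rho e_1$. By Step 3, a primitive $\tau$ of the rational function $\rho$ is single-valued, hence rational. Then $e_2-\tau e_1$ splits $N$, a contradiction.

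Suppose next that $Q_1\not\equiv Q_2$, and let $P\in\{Q_1,Q_2\}$ have degree $n\geq1$. For generic $\theta$, the module
$$
N'=u_1^*N\otimes[P(u_2)+P(u_3)]
$$
is a non-split subquotient of $W(\theta)$. It has submodule $[\Phi_1]$ and quotient $[\Phi_2]$, where $\Phi_l=Q_l(u_1)+P(u_2)+P(u_3)$.

Some single summand $w_i^*M_i$ has both as composition factors. If not, let $W'$ be the sum of the summands in which $[\Phi_1]$ does not occur. Then $[\Phi_2]$ does not occur in $W(\theta)/W'$. So $W'$ induces a submodule of $N'$ isomorphic to $[\Phi_2]$, which splits $N'$.

Hence $\Phi_l\equiv\Psi_l(w_i)$ for $l=1,2$, where the $[\Psi_l]$ are composition factors of $M_i$. There are finitely many choices of $i,\Psi_1,\Psi_2$. One choice holds on a set of positive measure, and thus identically in $\theta$.

The leading coefficient of $\Phi_1-\Phi_2$ shows that $p_i/a_1$ is constant. One of the $\Phi_l$ equals $\sum_jP(u_j)$, and its leading coefficient shows that $(a_1^n+a_2^n+a_3^n)/p_i^n$ is constant. These two conclusions are incompatible.

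So $M$ is a sum of submodules isomorphic to various $[Q]$. Each is spanned by a function $h$ with $h'=Q'h$, and therefore $f$ has the form (1). ∎

*Proof of Theorem 1.* The implication 2 ⇒ 1 is immediate.

**1 ⇒ 3.** Consider the admissible family
$$
F=\gamma_1(u_1)\,\gamma_2(u_2)\,\gamma_3(x+t),\qquad\theta=(a_1,b_1,a_2,b_2).
$$
For $j=1,2$, let $b_j$ range in a chosen piece of $\gamma_j\in\mathcal A\cup\{1\}$, and select a term $r_je^{Q_j}$ of that piece. We use two versions of this family.

- Without a knot, take $\gamma_3=1$, $Q_3=0$ and $H=F_+$.
- With a knot $t$ of $\gamma_3$, take $H=F_+-F_-$. Let $Q_3$ be an exponent of the difference of the two expressions (1) adjacent to $t$. This difference is nonzero, since otherwise local boundedness would make $t$ removable.

For generic $\theta$, distinct triples of terms give distinct exponents in $H$. So $H$ has the label $(\Phi,\xi)$, where
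$$
\Phi\equiv Q_1(u_1)+Q_2(u_2)+Q_3(x+t),\qquad \xi=(s-b_1)/a_1,\tag{3}
$$
and $s$ is $\infty$ or any pole of $r_1$. By Lemma 5, these labels lie in finitely many orbits. In particular, the analytic map $\theta\mapsto(\Phi,\xi)$ has real rank at most $2$ without a knot, and at most $1$ with a knot.

*Degrees.* Use the version without a knot, and suppose $Q_1=Q_2=Q$ has degree $n\ge3$. The derivatives of $\Phi$ in $a_1,b_1,b_2$ are $xQ'(u_1)$, $Q'(u_1)$ and $Q'(u_2)$. The first has degree $n$. The other two are nonzero multiples of
$$
x^{n-1}+\frac{(n-1)b_j+c}{a_j}\,x^{n-2}+\cdots\qquad(j=1,2),
$$
where $c$ depends only on $Q$. The three are generically independent modulo constants, which contradicts the rank bound. So all exponents have degree at most $2$.

*Directions.* Again use no knot. The leading coefficient of an exponent, modulo $\mathbb R^\times$, is constant on orbits. Let $Q_1,Q_2$ have the same degree $n\geq1$ and leading coefficients $\lambda_1,\lambda_2$. Then $\lambda_1a_1^n+\lambda_2a_2^n$ takes finitely many directions, so $\lambda_1/\lambda_2$ is real. Activations are real, so $\bar Q$ is an exponent whenever $Q$ is. Hence in each degree the leading coefficients are all real or all imaginary.

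Suppose a quadratic exponent $Q_1$ exists, and let $Q_2$ be any exponent. Write $Q_j=\zeta(\alpha_jx^2+\beta_jx)$ with $\zeta\in\{1,\mathrm i\}$, $\alpha_j\in\mathbb R$ and $\alpha_1\neq0$. The quantity $(\operatorname{Im}\beta)^2/\alpha$ is constant on the orbit of $\zeta(\alpha x^2+\beta x)$. For $\Phi$ it equals
$$
\frac{(a_1\operatorname{Im}\beta_1+a_2\operatorname{Im}\beta_2)^2}{\alpha_1a_1^2+\alpha_2a_2^2},
$$
which must therefore be constant. Taking $Q_2=Q_1$ gives $\operatorname{Im}\beta_1=0$. For general $Q_2$ it then follows that $\operatorname{Im}\beta_2=0$. Thus, in every case, all exponents lie in $\zeta\mathbb R[x]$ for one $\zeta\in\{1,\mathrm i\}$.

*Counting parameters.* Define three numbers for $\mathcal A$:

- $n_e$ is the largest degree of a nonzero exponent, or $0$ if there is none;
- $n_p$ is $0$ if there are no poles, $2$ if there is a non-real pole, and $1$ otherwise;
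- $n_k$ is $1$ if there is a knot, and $0$ otherwise.

Choose $\gamma_1$ and $s$ realizing $n_p$, then $\gamma_2$ and $Q_2$ realizing $n_e$, and $\gamma_3$ realizing $n_k$. Use the factor $1$ for any absent feature. In (3), $\xi$ depends only on $(a_1,b_1)$ and has rank $n_p$, while $\Phi$ has rank $n_e$ in $(a_2,b_2)$. The rank bound gives
$$
n_e+n_p+n_k\le2 .
$$
The maximal solutions $(n_e,n_p,n_k)$ are $(2,0,0)$, $(1,0,1)$, $(1,1,0)$, $(0,2,0)$ and $(0,1,1)$. They correspond to $\mathsf G_\zeta$, $\mathsf S_\zeta$, $\mathsf C_\zeta$, $\mathsf R$ and $\mathsf R'$.

**3 ⇒ 2.** Each class is an algebra that is stable under real affine substitutions. It suffices to find a countable subset $\mathcal B$ of the class whose neurons span the class on $I$. Take the monomials $x^m$ together with the real and imaginary parts of the following functions, for $m\ge0$.

- For $\mathsf G_\zeta$, take $x^me^{\zeta x}$ and $x^me^{\pm\zeta x^2}$, and complete the square in each exponent.
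- For $\mathsf S_\zeta$, take $x^m1_{x>0}$ and $x^me^{\pm\zeta x}1_{x>0}$. Only finitely many knots lie in $I$, and each piece is a difference of two one-sided truncations.
- For $\mathsf C_\zeta$, take $x^me^{\zeta x}$ and $\chi_m(\zeta x)$, where $\chi_m(z)=z^{-m}\big(e^z-\sum_{j<m}z^j/j!\big)$ is entire. Expand all coefficients in partial fractions. For $\beta\ne0$, the term $e^{\zeta\beta x}(x-s)^{-m}$ is a multiple of $\chi_m(\zeta\beta(x-s))$ plus a rational function with pole $s$. The total rational remainder has only real poles and is locally bounded on $\mathbb R$, so it is a polynomial.
- For $\mathsf R$, take $(x-\mathrm i)^{-m}$ and use partial fractions.
- For $\mathsf R'$, take $x^m1_{x>0}$ and $x^{-m}1_{x>1}$. A piece on $(t,t')\subset I$ has its poles $s$ outside $[t,t']$, and $(x-s)^{-m}1_{(t,t')}$ is a combination of two neurons. ∎

### B.2 Proof of Corollary 1

By Theorem 1, it suffices to show that all coefficients $r_Q$ are constant. Since $\mathcal A$ is finite, the pole orders of the coefficients on the Riemann sphere are bounded throughout $\mathcal N(\mathcal A)$. Suppose the coefficients of some $\gamma\in\mathcal A$ have largest pole order $m>0$ at some point. The ring of sums $\sum c_Qe^Q$ with constant $c_Q$ has no zero divisors, so the coefficients of $\gamma^n$ have largest pole order $nm$ there. This contradicts $\gamma^n\in\mathcal N(\mathcal A)$ for large $n$. ∎

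### B.3 Proof of Theorem 2

Deep networks with piecewise polynomial activations are piecewise polynomial on $I$. Deep networks with activations in $\mathsf R$ lie in $\mathsf R$. Sufficiency thus follows from the dictionaries in B.1.

Conversely, let $\mathcal A$ be collapsible. If every piece is polynomial, we are done. Otherwise let $f$ be any non-polynomial piece, defined on an interval $J$. For $b_j,c_0\in J$ and small $c_1,c_2,c_3$, the family
$$
F=f\Big(c_0+\sum_{j=1}^3c_jf(u_j)\Big),\qquad\theta=(a,b,c),
$$
is admissible.

*Step 1: $f$ is algebraic.*

The derivatives of $F$ of order $n$ in $(c_0,c_1,c_2)$ are $f^{(n)}(\cdots)f(u_1)^jf(u_2)^l$ with $j+l\le n$. If $f$ is transcendental, Lemma 1(b) shows that these $\binom{n+2}2$ functions are independent over $K$. By (2), they lie in the $K$-span of the $g_{il}^{(\nu)}(w_i)$ with $\nu\le n$. This span has dimension $O(n)$, a contradiction.

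*Step 2: $f$ is rational.*

Now $F$ is algebraic over $K$, so $\mathcal D_KF\subset K(F)$ is finite-dimensional. Choose $\theta$ such that Lemma 4(b) applies to all triples of singular points of $f$, the finite singular sets of the three $f(u_j)$ are disjoint, and the inner function of $F$ is non-constant. Remove from the $x$-plane all singular points in play, including the finitely many points where a branch of the inner function takes a singular value of $f$.

Suppose $f$ is not rational. Then each germ $h_{j,0}=f(u_j)$ is changed into a different germ $h_{j,1}$ by some lasso $\mu_j$ about one of its singular points. This lasso fixes all branches of the other two neurons. Lemma 4(b) gives
$$
\sum_{\sigma\in\{0,1\}^3}(-1)^{|\sigma|}f_\sigma\Big(c_0+\sum_jc_jh_{j,\sigma_j}(x)\Big)=0,
$$
where the $f_\sigma$ are branches of $f$. The same loops work for all nearby $c$.

Fix $x$ with $h_{j,0}(x)\ne h_{j,1}(x)$ for all $j$. The eight arguments are then pairwise non-proportional linear forms in $c$. Apply seven directional derivatives, each killing one of the forms with $\sigma\neq0$ but not the form with $\sigma=0$. This gives $f^{(7)}=0$, a contradiction.

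*Step 3: no member of $\mathcal A$ has a knot.*

All pieces of all members are now known to be rational, and $f$ has a pole $s\in\mathbb C\setminus J$. Suppose $g\in\mathcal A$ has a knot $t$. Let $g_+\neq g_-$ be the rational functions equal to $g(x+t)$ for small $\pm x>0$. Both are finite at $0$. Choose a non-real $\xi_0$ at which they are finite and different.

Fix $b\in J$ with $f(b)f'(b)f''(b)\ne0$, and consider the real span of the $f(ax+b)$ with $|a|$ small. The map $\phi\mapsto(\phi(0),\phi(\xi_0))$ sends this span onto $\mathbb R\times\mathbb C$. Indeed, differentiating at $a=0$ shows that the image contains $(1,1)$, $(0,\xi_0)$ and $(0,\xi_0^2)$. Select three neurons whose images form a basis.

Fix $y\in J$ and a small real $\eta\ne0$. For $\xi$ near $\xi_0$, there is a unique combination $\phi_\xi$ of these three neurons with
$$
\phi_\xi(0)=y,\qquad\phi_\xi(\xi)=s-\eta g_+(\xi).
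$$
It is analytic in $\theta=(\operatorname{Re}\xi,\operatorname{Im}\xi)$. Since $y+\eta g_\pm(0)\in J$, the family $F=f\big(\phi_\xi(x)+\eta g(x+t)\big)$ is admissible, with rational sides $F_\pm=f(\phi_\xi+\eta g_\pm)$.

The function $F_+$ has a pole at $\xi$. The function $F_-$ does not, because its inner value $s+\eta(g_--g_+)(\xi)$ is close to $s$ but different from it. So $F_+-F_-$ has the label $(0,\xi)$. On any parameter box these points $\xi$ fill an open subset of $\mathbb C$, which finitely many real dilation orbits cannot cover. This contradicts Lemma 5. Hence all members of $\mathcal A$ are rational. ∎

### B.4 Proof of Theorem 3

Let $\theta$ range over a complex polydisc. The proof of Lemma 2 applies with complex analytic sets and holomorphic sections, and there are no knots. The proofs of Lemmas 1 and 3–6 do not use that the parameters are real. So every member of a complex multiplicative set has the form (1), and the map (3) has complex rank at most $2$.

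The degree argument in B.1 again gives $\deg Q\le2$. In the parameter count, a pole contributes complex rank $1$ and a quadratic exponent contributes complex rank $2$. They cannot both occur, which leaves the two stated algebras.

Conversely, the complex neurons of $z^m$, $z^me^z$ and $z^me^{-z^2}$ span $\mathsf{PSG}$. Those of $z^m$, $z^me^z$ and $\chi_m(z)$ span the second algebra, by the argument given for $\mathsf C_\zeta$. ∎

### B.5 Proof of Proposition 1

Sufficiency follows from the addition formula for exponentials and the fact that powers of affine forms span all polynomials.

For necessity, restrict a representation of $\gamma_1(x_1+s)\gamma_2(x_2+s)$ to a generic plane parallel to the $(x_1,x_2)$-plane. A finite sum of ridge functions is killed, as a distribution, by some $P(\partial_1,\partial_2)$, where $P$ is a product of pairwise non-proportional real linear forms. Taking $\gamma_1=\gamma_2$ shows that the derivatives of $\gamma_1$ are linearly dependent near any $s$. Hence every member of $\mathcal A$ is an exponential polynomial without knots.

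Suppose some $\gamma_1$ has a term $r_1e^{\lambda x}$ with $\lambda\ne0$, and let $r_2e^{\mu x}$ be any term of any $\gamma_2$. Then
$$
P(\lambda+\partial_1,\mu+\partial_2)\big(r_1(x_1)r_2(x_2)\big)=0 .
$$
A factor of $P$ that does not vanish at $(\lambda,\mu)$ acts injectively on polynomials. So exactly one factor vanishes there. It follows that $\mu/\lambda$ is real and that
$$
\mu\, r_1'(x_1)r_2(x_2)=\lambda\, r_1(x_1)r_2'(x_2).
$$
Comparing degrees in $x_2$ shows that $r_2$ is constant. Finally, taking $\mu=\bar\lambda$ shows that $\lambda$ is real or imaginary. ∎
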